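# OPTIMIZATION OF DISCRETE-TIME STOCHASTIC SYSTEMS IS HARD WITH LOGARITHMICALLY MANY STATES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider multivalued systems with $m$ states and horizon $N$, whose data may depend on the whole history of an uncontrolled random environment. For large $m$ and $N$, we prove that estimating the value within $1/3$ requires, in the worst case, at least $N^{\min\{2^{cm},N^{1/30}\}}$ calls to a conditional simulator, where $c>0$ is absolute. Thus $\log N$ states already force $\exp(N^c)$ calls. When the environment is known and the dynamics are given by circuits, approximating the value is PSPACE-hard with $O(\log N)$ states. The number of states in the first result is optimal up to a factor $\log\log N$: for bounded rewards and $m=o(\log N/\log\log N)$, $\exp(N^{o(1)})$ calls suffice.

*Mathematics Subject Classification*: 93E20, 90C15, 90C39, 68Q17.

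*Key words*: Bellman function, multivalued dynamics, conditional expectation, scenario complexity, Gale's model, interactive proof.

## 1. Introduction

This paper concerns the cost of optimizing a system $x_k\in F_k(\omega,x_{k-1})$ in a general random environment. Papageorgiou [12] characterized the optimal programs of such systems by pointwise Bellman functions. These contain $N$ nested conditional expectations, and evaluating them directly takes a number of scenarios exponential in $N$. The environment is not controlled, so one may hope that a small state space removes this difficulty. We determine, up to a factor $\log\log N$, how small it has to be.

Our main result (Theorem 4.1) is a worst-case lower bound for algorithms that access the environment through a conditional simulator. For large $m$ and $N$, the bound grows doubly exponentially in the number $m$ of states until $m$ reaches order $\log N$, where it is $\exp(N^{\Omega(1)})$. It holds with a single terminal reward in $\{0,1\}$ and at accuracy $1/3$. Theorem 5.1 shows that $O(\log N)$ states also give PSPACE-hardness, when the noise is independent and uniform and circuits compute the dynamics from its history. Both results carry over to Gale's linear model of a developing economy. Theorem 6.1 gives an upper bound, for bounded rewards, which shows that the number of states in Theorem 4.1 is nearly optimal. The constants are large and we have not optimized them.

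The general theory of these systems is presented in Arkin-Evstigneev [1]. Kearns-Mansour-Ng [7] proved sampling bounds exponential in the horizon; their lower bound uses exponentially many controlled states. Shapiro-Nemirovski [17] argued that multistage programs are generically intractable, and multilevel estimators were recently studied by Şen-Hu-Kuhn [14]. For optimal stopping at fixed accuracy, Chen-Goldberg [4] obtained a bound polynomial in $N$. The iterative method of Chen-Ma-Liu-Yu [3] covers general systems and converges within $N+1$ iterations. Hardness of decisions under uncertainty goes back to Papadimitriou [11]. The closest earlier result is Shamir's theorem IP = PSPACE [16], which in the form of Shen [18] can be read as hardness with *polynomially* many states.

We use the polynomial test of Lund-Fortnow-Karloff-Nisan [9], secret sharing [15], and the folding of inner products as in [2]; see also Meir [10]. Alternating composition with error reduction is an idea familiar from Dinur [5] and Reingold-Rothblum-Rothblum [13]. The new ingredient is Proposition 3.2. Remembering a register during a subroutine normally multiplies the number of states. We show that it need only *add* a constant to that number.

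## 2. Preliminaries

Let $\xi_1,\dots,\xi_N$ be random elements of standard Borel spaces, called the environment. Put $\Sigma_k=\sigma(\xi_1,\dots,\xi_k)$, let $\Sigma_0$ be trivial, and write $E_k$ for $E(\cdot\mid\Sigma_k)$. Logarithms are to base 2, and $C$ denotes absolute constants. Let $X$ be a set of $m$ states and fix $x_0\in X$. We consider the problem

$$E\sum_{k=1}^N L_k(\omega,x_{k-1},x_k)\to\sup=M,\qquad x_k\in F_k(\omega,x_{k-1}),\quad x_k\ \ \Sigma_k\text{-measurable},\tag{1}$$

under the following hypotheses.

$H(F)$: $F_k(\omega,x)$ is a nonempty subset of $X$, and is $\Sigma_k$-measurable in $\omega$.

$H(L)$: $L_k(\omega,x,y)$ is $\Sigma_k$-measurable in $\omega$, and $|L_k|\le1$.

We suppress $\omega$. The Bellman functions are $v_N=0$ and $v_k=T_kv_{k+1}$, where

$$T_kf(x)=E_k\max_{y\in F_{k+1}(x)}[L_{k+1}(x,y)+f(y)].$$

For finite $X$ the next result follows by backward induction; see [1], [12] for general versions.

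**Theorem 2.1 (Bellman).** *We have $M=v_0(x_0)$. For every stopping time $\sigma$ with $s\le\sigma\le N$, $v_s(x)$ is the largest value of $E_s[\sum_{k=s+1}^{\sigma}L_k(x_{k-1},x_k)+v_\sigma(x_\sigma)]$ over feasible adapted paths with $x_s=x$.*

We call (1) a *viability system* if it has an absorbing state $\dagger$ and its only reward is $L_N(x,y)=1_{\{y\ne\dagger\}}$. Then $M$ is the largest probability of avoiding $\dagger$.

A *simulator* takes a history $(\xi_1,\dots,\xi_k)$ and returns a continuation up to time $N$, drawn afresh from the conditional law. An algorithm knows $F_k$ and $L_k$ as functions of the history, but learns about the law only through the simulator. Let $\mathcal S(m,N)$ be the least number of calls with which some randomized algorithm estimates $M$ within $1/3$, with probability at least $2/3$, for every system satisfying $H(F)$ and $H(L)$.

**Theorem 2.2 (Hoeffding [6]).** *The average of $n$ independent copies of a variable bounded by $B$ in absolute value differs from its mean by more than $\delta$ with probability at most $2\exp(-n\delta^2/2B^2)$.*

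Finally, an *automaton* over a field is a finite acyclic directed graph with weights on its edges and initial and final weights on its vertices. Some edges carry a letter. Its value $f(z)$ at a word $z$ is the sum, over the paths spelling $z$, of the products of their weights. For two automata over a fixed finite field, $\sum_zf(z)f'(z)$ is computable in polynomial time: eliminate the unlabelled edges and sum the path weights in the product graph.

## 3. Multivalued systems that transmit a claim

Let $\mathbb F$ be the field with $q=2^9$ elements, $\mathbb F^*=\mathbb F\setminus\{0\}$, and $\Pi$ the set of the $q^4$ polynomials over $\mathbb F$ of degree at most 3.

We define formal *terms*, each with an integer height $h$. There is one root term $o$, whose height will be chosen later. For $r\in\mathbb F^*$:

- if $I$ is a term, then $I[r]$ is a term of height $h(I)-1$;
- if $I$ and $J$ are similar terms, then $I+_rJ$ is a term of height $h(I)+1$.

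Two terms are *similar* if they differ only in the labels $r$ occurring in them. Similar terms have equal heights.

A *valuation* assigns to each term a value $\operatorname{val}(I)\in\mathbb F$, a polynomial $p_I\in\Pi$ and a *test* $\varphi_I:\Pi\to\mathbb F$, subject to

$$\varphi_I(p_I)=\operatorname{val}(I),\qquad p_I(r)=\operatorname{val}(I[r]),\qquad \operatorname{val}(I+_rJ)=\operatorname{val}(I)+r\operatorname{val}(J).\tag{2}$$

A state $x\in\mathbb F$ will represent the claim that a certain term has value $x$.

A *reduction* of length $n$, width $w$ and gain $g$ takes an input term $I$ and independent uniform draws $\xi_1,\dots,\xi_n\in\mathbb F^*$. It builds terms from $I$ and the draws, ending with an output term $I'$ of height $h(I)-g$. The similarity class of $I'$ depends only on that of $I$. It also specifies state sets $Y_0=\mathbb F,Y_1,\dots,Y_n=\mathbb F$, each with at most $w$ elements, and multifunctions $F_k$ from $Y_{k-1}$ to $Y_k$. Each $F_k$ is determined by $\xi_1,\dots,\xi_k$ and the tests of the terms built so far.

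A *path* chooses $x_k\in F_k(x_{k-1})$ as a function of $\xi_1,\dots,\xi_k$. It may be *lost* at any step, and it must be lost if this set is empty. It *succeeds* if it is not lost and $x_n=\operatorname{val}(I')$. The reduction has *error* $\eta$ if the following hold for every valuation and every input.

(C) If $x_0=\operatorname{val}(I)$, some path always succeeds.

(S) If $x_0\ne\operatorname{val}(I)$, every path succeeds with probability at most $\eta$.

The valuation is fixed before the path is chosen, so paths may depend on it. When a reduction is run inside a longer system, we apply (S) conditionally on all earlier draws.

**Proposition 3.1.** *(a) There is a reduction of length $2$, width $q^4$, gain $1$ and error $3/511$.*

*(b) Two reductions of errors $\eta_1,\eta_2$, run in succession, form a reduction of error $1-(1-\eta_1)(1-\eta_2)$. Their lengths and gains add, and the width is the larger of the two widths.*

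Proof. (a) From $x$, move to any $p\in\Pi$ with $\varphi_I(p)=x$. Then draw $r$, move to $p(r)$ and output $I[r]$. The choice $p=p_I$ gives (C). If $x\ne\operatorname{val}(I)$, then $p\ne p_I$, and these polynomials agree at no more than three points.

(b) With probability at least $1-\eta_1$, a path starting from a false claim is lost or holds a false claim after the first reduction. It then fails with conditional probability at least $1-\eta_2$. Property (C) is clear. Q.E.D.

We will repeatedly use the following fact. If $(y_0,y_1)\ne(\operatorname{val}(J_0),\operatorname{val}(J_1))$ and $r$ is uniform on $\mathbb F^*$, then

$$P\{y_0+ry_1=\operatorname{val}(J_0+_rJ_1)\}\le1/511.\tag{3}$$

Put $Z=\{0,1\}^{18}$, identified with $\mathbb F^2$. The next result lets a reduction carry a register $z\in Z$.

**Proposition 3.2.** *Let $R$ be a reduction of length $n$, width $w\ge q^4$, gain $g$ and error $\eta$. There is a system $R^Z$ with initial and final state set $Z\times\mathbb F$, of length $2^{18}(n+2)+36$ and width $w+q^3$, with these properties.*

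*Its output term has height $h(I)-g+18$ and does not depend on the path. Every path that starts at $(z,x)$ and is not lost ends at a state $(z,x')$. For each $z$, (C) and (S) hold for $x,x'$ with error $\eta+18/511$.*

Proof. The system first goes through $2^{18}$ consecutive windows, one for each $u\in Z$. In window $u$, the reduction $R$ is run on the input $I$ with fresh draws, and produces a term $J_u$.

The states during window $u$ are the states of $R$, together with the pairs $(z,y)$ with $z\ne u$. These pairs stay where they are. A path at $(u,y)$ enters the initial state $y$ of $R$, runs through $R$, and returns from the final state $y'$ to $(u,y')$. The register need not be stored during this run, because the time determines it. Each window has length $n+2$ and uses at most $w+q^3$ states.

After all the windows, a path from $(z,x)$ is lost or is at some $(z,y)$, where $y$ is a claim about $J_z$. This claim can be made true if $x$ is true. If $x$ is false, it is true with probability at most $\eta$.

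It remains to remove the dependence of the term on $z$. Do the following for $\ell=18,17,\dots,1$. We have similar terms $J_u$, $u\in\{0,1\}^\ell$, and the state $(z,y)$ claims that $y=\operatorname{val}(J_{z_1\dots z_\ell})$. In one step the path moves to any $(z,y_0,y_1)$ with $y_{z_\ell}=y$. In the next step we draw $r$, put

$$J_u=J_{u0}+_rJ_{u1}\qquad(u\in\{0,1\}^{\ell-1}),$$

and move the path to $(z,y_0+ry_1)$.

These steps use at most $q^4$ states. A true claim can be kept true. By (3), a false claim becomes true with probability at most $1/511$ for each $\ell$. After the 18 rounds one term remains, of height $h(I)-g+18$. Q.E.D.

We can now double the gain repeatedly, at a constant additive cost in width and with no increase in error.

**Theorem 3.1.** *For every $j\ge0$ there is a reduction $R_j$ of error $1/8$ whose gain, width and length satisfy*

$$g_j=2^j+19,\qquad w_j=2^{36}+2^{27}j,\qquad 2^j\le n_j\le40\cdot2^{21j}.$$

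Proof. For $R_0$, run the reduction of Proposition 3.1(a) twenty times. The error is at most $60/511<1/8$.

Given $R_j$, let $R$ consist of two successive runs of $R_j$. It has gain $2g_j$ and error $1/4$. To define $R_{j+1}$, run $R^Z$ twice *on the same input* $I$, with outputs $J_1$ and $J_2$.

From the initial state $x$, enter the first run at $((x,0),x)$ and leave it at some $((x,0),y_1)$. Enter the second run at $((x,y_1),x)$ and leave it at some $((x,y_1),y_2)$. Finally draw $r$, move to $y_1+ry_2$, and output $J_1+_rJ_2$.

Property (C) is inherited. If $x$ is false, then $y_1$ and $y_2$ are both true with probability at most $(1/4+18/511)^2$. By (3), the error is at most

$$(1/4+18/511)^2+1/511<1/8.$$

The gain is $2g_j-19=g_{j+1}$ and the width is $w_j+q^3=w_{j+1}$. The length is $2[2^{18}(2n_j+2)+36]+3$, which lies between $2n_j$ and $2^{21}n_j$. Q.E.D.

A reduction gives dynamics satisfying $H(F)$ on $w+1$ states. Embed all the $Y_k$ in one set of $w$ points, and send lost paths and unused states to $\dagger$.

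## 4. Systems given by a simulator

Fix $\gamma\in\mathbb F$, and let $t_I$ be independent uniform elements of $\mathbb F$, one for each term. Define a random valuation by

$$\operatorname{val}(o)=\gamma,\qquad p_I(s)=\operatorname{val}(I)+t_Is,\qquad\varphi_I(p)=p(0),$$

and by (2). The tests do not depend on $\gamma$ or on the $t_I$.

**Proposition 4.1.** *If $S$ is a finite set of terms with $\sum_{I\in S}2^{h(I)}<2^{h(o)}$, then the joint law of $(\operatorname{val}(I))_{I\in S}$ does not depend on $\gamma$.*

Proof. Call the sum the weight of $S$. We use induction on the largest syntactic depth of a term in $S$, and then on the number of terms of that depth. The empty case is trivial, and the hypothesis excludes $o\in S$. Let $J\in S$ have the largest depth.

If $J=I+_rI'$, replace $J$ by $I$ and $I'$. The weight does not increase, and the old values are fixed functions of the new ones.

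If $J=I[r]$, let $S_0$ consist of all the terms of the form $I[r']$ in $S$. By maximality of the depth, no term of $(S\setminus S_0)\cup\{I\}$ has a subterm of that form. Hence $t_I$ is independent of the values of these terms.

If $S_0=\{J\}$, then $\operatorname{val}(J)$ is uniform and independent of the other values on $S$, since $r\ne0$. We may therefore delete $J$. Otherwise replace $S_0$ by $I$. The weight does not increase, and the old values are fixed functions of the new ones and the independent variable $t_I$. In each case the induction hypothesis applies. Q.E.D.

We are ready for the main result.

**Theorem 4.1.** *There are absolute constants $c>0$, $m_0$, $N_0$ such that, for $m\ge m_0$ and $N\ge N_0$,*

$$\mathcal S(m,N)\ \ge\ N^{\min\{2^{cm},\,N^{1/30}\}}.$$

*The bound holds even for viability systems with the promise that $M=1$ or $M\le1/4$. It also holds for the total number of calls made by a nonanticipating algorithm that, on all these systems, chooses a feasible program with expected reward at least $M-1/3$.*

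Proof. Put $K=\lfloor(\log N)/8\rfloor$. Let $j$ be the largest integer such that

$$w_j+1\le m,\qquad160\cdot2^{21j}\le N^{3/4},$$

and set $h(o)=Kg_j$.

A *trial* starts at the state $0\in\mathbb F$ and runs $K$ successive copies of $R_j$ from the input $o$. Its output term has height 0. In one more step the environment announces the value of that term. A path whose state equals the announcement returns to $0$, and all other paths go to $\dagger$.

The system consists of $2^{K+1}$ trials with independent draws. Its length is at most $2^{2K+2}n_j\le N$, and we pad it with idle steps and unused states. Its multifunctions are fixed functions of the history. Only the law of the environment depends on $\gamma$ and $(t_I)$.

Fix $(t_I)$. If $\gamma=0$, then $M=1$ by (C). If $\gamma=1$, Proposition 3.1(b) shows that each trial is survived with conditional probability at most $1-(7/8)^K$. Hence

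$$M\le\exp\big(-2^{K+1}(7/8)^K\big)<1/4.$$

Now let $(t_I)$ be random. A simulator call can be answered using fresh draws and the values of at most $2^{K+1}$ terms of height 0. Suppose that an algorithm makes at most $Q$ calls, where $Q\,2^{K+1}<2^{Kg_j}$.

Fix its internal randomness and all the fresh draws. Any given sequence of answers then determines which terms have been evaluated. Its probability is the probability that the valuation takes specified values on a specified set of fewer than $2^{h(o)}$ terms of height 0. By Proposition 4.1, this probability is the same for $\gamma=0$ and $\gamma=1$. So the output has the same law in both cases, and it cannot be within $1/3$ of $M$ with probability $2/3$ in both.

For an algorithm that chooses a program, use one extra call to generate the scenario on which it is run. Its expected reward is at least $2/3$ if $\gamma=0$, and at most $1/4$ if $\gamma=1$. The same argument again gives a contradiction.

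In either case, therefore, the number of calls is at least

$$2^{Kg_j-K-1}-1\ \ge\ 2^{K2^j}\ \ge\ N^{2^j/9}$$

for large $N$. By the choice of $j$,

$$2^{j+1}\ge\min\big\{2^{(m-2^{36}-1)/2^{27}},\ (N^{3/4}/160)^{1/21}\big\}.$$

The assertion follows with $c=2^{-28}$, for sufficiently large $m_0$ and $N_0$. Q.E.D.

**Remark:** Given a viability system, let $G_k(\omega)$ be the convex cone generated by the pairs of unit vectors $(e_x,e_y)$ with $y\in F_k(\omega,x)$ and $x,y\ne\dagger$. Consider Gale's model

$$(a_k,b_k)\in G_k,\qquad a_k\le b_{k-1},\qquad b_0=e_{x_0},\qquad E\sum_xb_N(x)\to\sup,$$

with adapted inputs $a_k$ and outputs $b_k$. By backward induction, the value of a stock $b$ at time $k<N$ is $\sum_xb(x)v_k(x)$. So this linear problem has value $M$. The lower bounds for estimating $M$, here and in the next section, therefore hold for Gale's model with $m-1$ goods.

## 5. Systems given by circuits

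In this section the law is known: the $\xi_k$ are independent and uniform on $\mathbb F^*$. A system is specified by $N$ in unary and by a Boolean circuit that decides, from $k,\xi_1,\dots,\xi_k,x,y$, whether $y\in F_k(x)$.

Fix a language in PSPACE and an input word. We use the configuration matrix $D_0$ of a deterministic one-tape machine for the language, with a unique accepting configuration which is made a fixed point. Its rows and columns are indexed by $\{0,1\}^n$, with $n$ polynomial in the input length.

Each row of $D_0$ has at most one entry 1, and all other entries are 0. Since a transition can be checked locally, $D_0(a,b)$ is given by an automaton of polynomial size reading $(a_1,b_1),\dots,(a_n,b_n)$. Put $D_k=D_{k-1}^2$ over $\mathbb F$. For a polynomially bounded $\nu\ge1$, the entry $D_\nu(a^\circ,c^\circ)$ at the initial and accepting configurations is 1 if the word is accepted and 0 otherwise. Write $\langle\Lambda,D\rangle=\sum_{a,c}\Lambda(a,c)D(a,c)$.

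We construct a valuation by attaching a *record* to each term. A record is either *final*, in which case it is just its value in $\mathbb F$, or has a type $(k,i,t)$ with $1\le k\le\nu$, $0\le i\le n$ and $t\ge0$.

A record of type $(k,i,t)$ is a list of $2^t$ triples $(G,A,B)$ of $\mathbb F$-valued functions of $z_{i+1},\dots,z_n$, where $z_l=(a_l,b_l,c_l)\in\{0,1\}^3$. Its value is the sum of $\sum_zG(z)A(z)B(z)$ over the list.

For $k\ge1$, let $\operatorname{start}_k(\Lambda)$ be the record of type $(k,0,0)$ with

$$G=\Lambda(a,c),\qquad A=D_{k-1}(a,b),\qquad B=D_{k-1}(b,c).$$

Its value is $\langle\Lambda,D_k\rangle$. Let $\operatorname{start}_0(\Lambda)$ be the final record $\langle\Lambda,D_0\rangle$. The root has the record $\operatorname{start}_\nu(1_{(a^\circ,c^\circ)})$, and we put $h(o)=\nu(3n+1)$.

Given the record of $I$, define $p_I$, $\varphi_I$ and the record of $I[r]$ as follows.

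(a) If $t\ge1$, arrange the triples in pairs $\tau,\tau'$ and replace each pair by $(1-s)\tau+s\tau'$. Let $p_I(s)$ be the value of the resulting list, which has degree at most 3 in $s$. Put $\varphi_I(p)=p(0)+p(1)$. The record of $I[r]$ is this list at $s=r$.

(b) If $t=0$ and $i<n$, first split the triple into eight by fixing $z_{i+1}$. This preserves the value and gives type $(k,i+1,3)$. Then apply (a).

(c) If $t=0$ and $i=n$, then $G,A,B$ are scalars. Tracing back the linear operations that produced them gives $A=\langle\alpha,D_{k-1}\rangle$ and $B=\langle\beta,D_{k-1}\rangle$, with $\alpha,\beta$ as in (4) below. Put $p_I(s)=A+sB$ and $\varphi_I(p)=G\,p(0)(p(1)-p(0))$. The record of $I[r]$ is $\operatorname{start}_{k-1}(\alpha+r\beta)$.

(d) If the record is final, let $p_I$ be constant, put $\varphi_I(p)=p(0)$, and give $I[r]$ the same record.

Similar terms have records of the same type, or both have final records. For $I+_rJ$, concatenate the two lists after multiplying each $G$ of the second by $r$. Final records are combined by (2).

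These rules satisfy (2). By induction, a term of type $(k,i,t)$ has height

$$t+3(n-i)+1+(k-1)(3n+1)\ge1.$$

Hence every term of height at most 0 has a final record.

**Proposition 5.1.** *Let $j=\lceil\log h(o)\rceil$. In a run of $R_j$ on $o$, the tests of all terms and the value of the output term are computable from the input word and the draws made so far, in polynomial time.*

Proof. We first bound the lists, taking $t=0$ for final records. Passing from $I$ to $I[r]$ changes $t$ to at most $\max\{t-1,2\}$. Forming a sum increases it by at most 1.

We claim that if the input of $R_l$ has parameter $t$, then all its terms have parameter at most $\max\{t,2+19l\}$, and its output has parameter at most $\max\{t-g_l,2+19l\}$. This is clear for $l=0$. In $R_{l+1}$, two successive runs of $R_l$ give at most $\max\{t-2g_l,2+19l\}$, and 19 layers of sums follow. This proves the claim by induction.

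Thus every list has at most $2^{3+19j}$ triples. Each time step creates at most $2^{17}$ terms, so the whole run creates polynomially many triples.

For each level $k$, form a graph whose vertices are the triples of that level. A restriction in (b) gives an edge of weight 1, labelled by the chosen letter. An interpolation in (a) gives unlabelled edges of weights $1-r$ and $r$. A concatenation gives unlabelled edges of weight 1. We keep a second set of weights for $G$, which also includes the factors $r$ from concatenations.

Let $s$ range over the starting triples, belonging to records $\operatorname{start}_k(\Lambda_s)$. For a vertex $u$ with $i=n$, let $W_{s,u}(z)$ and $W'_{s,u}(z)$ be the sums of the weights of the paths from $s$ to $u$ spelling $z$, for the two sets of weights. By linearity,

$$\begin{gathered}\alpha(a,b)=\sum_{s,c}W_{s,u}(a,b,c),\qquad\beta(b,c)=\sum_{s,a}W_{s,u}(a,b,c),\\ G_u=\sum_{s,a,b,c}W'_{s,u}(a,b,c)\,\Lambda_s(a,c).\end{gathered}\tag{4}$$

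Automata for $\alpha$ and $\beta$ are obtained from the graph by erasing one component of each label. So $\alpha+r\beta$ has an automaton consisting of two copies of the graph. This automaton does not contain the automata of the $\Lambda_s$, so sizes do not accumulate from level to level.

Consequently every $\Lambda_s$ has an automaton of polynomial size. By Section 2, we can compute $G_u$ and every number $\langle\Lambda,D_0\rangle$ in polynomial time. This gives all the tests and all the final records. The output record is final, because $g_j\ge h(o)$. Q.E.D.

**Theorem 5.1.** *There is an absolute constant $C$ such that it is PSPACE-hard to distinguish $M=1$ from $M\le1/8$ for viability systems given by circuits and having at most $C\log N$ states.*

Proof. Run $R_j$ on $o$ from the state $1$, with $j$ as in Proposition 5.1. In one last step, send the path to $\dagger$ unless its state equals the value of the output term. By Proposition 5.1, a circuit for these dynamics can be constructed in polynomial time.

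The horizon $N=n_j+1$ is polynomial in the input length. The number of states is $w_j+1\le C\log N$, since $N\ge2^j$. By (C) and (S), $M=1$ if the word is accepted, and $M\le1/8$ otherwise. Q.E.D.

**Remark:** Equivalently, every language in PSPACE has a public-coin interactive proof whose polynomial-time verifier retains only $\log\log n+O(1)$ bits that depend on the prover's messages. Here $n$ is the input length, and the verifier may reread the input and the public coins.

## 6. Systems with fewer states

To show that the number of states in Theorem 4.1 is nearly optimal, we prove an upper bound. The notation of this section is independent of Sections 3–5. As in [4], we count layers of conditional expectations.

A *scheme of depth $D$* has $D$ rounds. In each round it forms finitely many bounded variables $Y$, which are Borel functions of the data and of earlier answers along the whole scenario. For each $Y$ it receives an adapted process $\hat Y$ with $|\hat Y_k-E_kY|\le\delta$, where $\delta$ is a tolerance chosen in advance. Its outputs are nonanticipating functions of the data and the answers. They must be correct for every filtration and all such answers.

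We consider systems of *width* $r$. These have $r$ ordinary states and an absorbing state $\partial$ with zero reward, and satisfy $F_N\equiv\{\partial\}$. Problem (1) has this form with $r=m$, after maximizing its last reward. A *node* is a pair $(s,x)$ with $s<N$ and $x\ne\partial$.

A *plan* at $(s,x)$ consists of a stopping time $s<\sigma\le N$ and a feasible adapted path $z$ from $z_s=x$ that avoids $\partial$ before $\sigma$. For any feasible path $z$ and adapted $f$ with $f(\partial)=0$, put

$$R(z,\sigma,f)=E_s\Big[\sum_{k=s+1}^\sigma L_k(z_{k-1},z_k)+f_\sigma(z_\sigma)\Big].$$

Let $S(\sigma,f)$ be its maximum over feasible paths from $(s,x)$.

Fix $0<\varepsilon\le1$. Let $\lambda$ be the least positive integer with $2^\lambda\ge2^{27}\lambda^8N^2/\varepsilon$, and put

$$\rho=18N2^{-\lambda},\qquad\eta=11N\rho,\qquad J=160\lambda^3,\qquad\kappa=\frac1{24J\lambda^2}.$$

Then $\rho<1/3$ and $\eta\le\kappa\varepsilon/J$. In the next two propositions we assume that a scheme of depth $D'$ approximates the Bellman functions of all systems of width $r-1$ within $\varepsilon'=2^{-\lambda}/(2N)$.

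The first proposition improves a plan by means of geometrically increasing prices, as in parallel packing algorithms [8].

**Proposition 6.1.** *Given a plan $(z,\sigma)$ in a system of width $r$, and $|f|\le3N$, a scheme of depth $\lambda(D'+2)+1$ produces a feasible path $z'$ with*

$$S(\sigma,f)-R(z,\sigma,f)\le\lambda\,[R(z',\sigma,f)-R(z,\sigma,f)+\eta].$$

Proof. Let $b_k$ be the conditional expected reward of the plan from time $k$ on, including $f_\sigma$. For adapted prices $0\le p_k\le9N$, define $w_\sigma=f_\sigma$ and, for $s\le k<\sigma$,

$$w_k(z_k)=b_k,\qquad w_k(y)=T_kw_{k+1}(y)-p_k\quad(y\ne z_k).$$

Put $\Gamma_k(p)=T_kw_{k+1}(z_k)-b_k$. Then $\Gamma_k\le8N$, and $\Gamma_k$ is nonincreasing in $p$.

Let $P_k=E_k\sum_{l=k}^{\sigma-1}p_l$ and $u=w+P$. Then $u(\partial)=0$, and $T_ku_{k+1}-u_k$ equals zero off $z_k$ and equals $\Gamma_k(p)-p_k$ at $z_k$.

Thus, off $z$, the function $u$ is the Bellman function of a system of width $r-1$. To obtain that system, renumber the states other than $z_k$. Replace each move that reaches $z$, or ends at time $\sigma$, by absorption with the corresponding value of $u$ added to the reward. If several moves lead to absorption, keep the best. Outside $[s,\sigma)$, use dummy states that are absorbed with zero reward.

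One round estimates $b_k+P_k$ within $\rho/2$. This changes the Bellman function by at most $\rho/2$, since absorption occurs once. The rewards are bounded by $15N^2$. After rescaling, $D'$ further rounds therefore give $\hat u$ with $|\hat u-u|\le\rho$. One more round estimates $\Gamma_k(p)-p_k$ within $3\rho$.

Put $a_i=2^i\rho$ for $0\le i<\lambda$, so that $a_{\lambda-1}=9N$. Start with $A_0=\{k:s\le k<\sigma\}$. Given $A_0\supset\dots\supset A_i$, let $p^i_k=a_l$, where $l\le i$ is largest with $k\in A_l$. Let $A_{i+1}$ consist of those $k\in A_i$ for which the estimate of $\Gamma_k(p^i)-p^i_k$ is positive. Then $A_\lambda=\emptyset$. Write $g_i=a_iE_s|A_{i+1}|$.

For the last prices $p=p^{\lambda-1}$, monotonicity gives $\Gamma_k(p)-p_k\le3\rho$ for all $k$. Also $p_k=\rho+\sum_ia_i1_{\{k\in A_{i+1}\}}$. Hence

$$S(\sigma,f)\le u_s(x)+3N\rho\le b_s+\sum_{i<\lambda}g_i+4N\rho.\tag{5}$$

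For each $i$, define a path $y^i$ from $(s,x)$. If it is at $z_k$ and $k\notin A_{i+1}$, it moves to $z_{k+1}$. Otherwise it maximizes $L_{k+1}+\hat u_{k+1}$, computed for $p^i$. This choice loses at most $2\rho$. With $w$ also computed for $p^i$, we have

$$E_k[L_{k+1}(y^i_k,y^i_{k+1})+w_{k+1}(y^i_{k+1})]\ge w_k(y^i_k)+a_i1_{\{k\in A_{i+1}\}}-5\rho.$$

Off $z$, this holds because $p^i_k=a_i$ on $A_{i+1}$. On $z$, it follows from the definition of $A_{i+1}$ when $k\in A_{i+1}$, and from that of $b_k$ otherwise. Summing gives $R(y^i,\sigma,f)\ge b_s+g_i-5N\rho$.

Estimate these rewards within $\rho$, and let $z'$ be the path with the best estimate. Then $R(z',\sigma,f)\ge b_s+\max_ig_i-7N\rho$. Together with (5), this proves the assertion. Q.E.D.

**Proposition 6.2.** *Suppose that an adapted $W$ is given with $W\le v\le W+\Delta$ at all nodes, where $\varepsilon\le\Delta\le2N$ is a constant. A scheme of depth $C\lambda^5(D'+1)$ produces $W'$ with $W'\le v\le W'+(1-\kappa/4)\Delta$.*

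Proof. Put $\theta=\kappa\Delta$, so that $\eta\le\theta/J$, and put $U=W+\Delta$ at nodes. All bounds are set to zero at $\partial$. For $0\le n\le4\lambda$ we construct increasing lower bounds $W^n\in[W,W+\theta]$ and decreasing upper bounds $U^n\in[U-\theta,U]$ for $v$.

Let $d^n=\Delta-(U^n-W^n)$, so that $d^n\ge0$ and $d^n(\partial)=\Delta$. Call a node *open* at stage $n$ if $d^n<\theta$ there. We also construct plans $\pi^n=(z,\sigma)$ such that, on the event that $(s,x)$ is open,

$$R(\pi^n,U)\ge U_s(x)-2(n+1)\theta,\tag{6}$$

$$E_s\log(\sigma-s)+4\lambda\,d^n_s(x)/\theta\ge n/2.\tag{7}$$

Since $\log N\le\lambda$, this gives $d^{4\lambda}\ge\theta/4$ at all nodes. We can then take $W'=W^{4\lambda}$.

For $n=0$, let $\pi^0$ be one step maximizing $L+U$. Its reward $R(\pi^0,U)$ is at least $v$; estimate it within $\eta$ by $\hat R$. Put $W^0=W$ and $U^0=\max\{U-\theta,\min\{U,\hat R+\eta\}\}$. Then (6) and (7) hold.

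For the induction step, treat all nodes in parallel and leave the bounds unchanged at those that are not open. At an open node, start from $(z^0,\sigma^0)=\pi^n$ and apply Proposition 6.1 a total of $J$ times, with $f=U^n$. Each time, let $z^{j+1}$ be the new path, and let $\sigma^{j+1}$ be the smaller of $\sigma^j$ and its absorption time. This shortening does not change its reward. Put

$$R_j=R(z^j,\sigma^j,U^n),\qquad G_j=R(z^j,\sigma^j,W^n),\qquad e_j=E_s\,d^n_{\sigma^j}(z^j_{\sigma^j}).$$

By Theorem 2.1 and Proposition 6.1,

$$R_j-\Delta+e_j=G_j\le v_s(x)\le R_j+\lambda(R_{j+1}-R_j+\eta),\qquad R_{j+1}\ge R_j-\eta.$$

Estimate all $R_j,G_j$ within $\eta$, and let $i<J$ minimize $\hat R_{i+1}-\hat R_i$. Then $\hat S=\hat R_i+\lambda(\hat R_{i+1}-\hat R_i+4\eta)$ is an upper bound for $v_s(x)$. Define

$$U^{n+1}=\max\{U-\theta,\min\{U^n,\hat S\}\},\qquad W^{n+1}=\min\{W+\theta,\max\{W^n,\max_j\hat G_j-\eta\}\}.$$

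Let $\pi^{n+1}$ be $(z^i,\sigma^i)$, followed by the plan $\pi^n$ of its endpoint if that endpoint is an open node at stage $n$.

Suppose that $(s,x)$ is still open. Then $U-\theta<U^{n+1}\le\hat S$, and $G_j-2\eta\le W^{n+1}<W+\theta$ for all $j$. Hence $R_j+e_j\le U+2\theta$. On the other hand, (6) gives $R_j\ge U-(8\lambda+2)\theta$. Therefore

$$e_j\le12\lambda\theta,\qquad R_J-R_0\le12\lambda\theta.$$

By the choice of $i$, it follows that $\hat S+2\eta\le R_i+20\lambda^2\theta/J=R_i+\theta/(8\lambda)$. In particular $R(z^i,\sigma^i,U)\ge R_i\ge U-2\theta$. Together with (6) at the endpoint, this proves (6) for $n+1$. We also get

$$d^{n+1}_s(x)\ge\Delta-\hat S+G_i-2\eta\ge e_i-\theta/(8\lambda).\tag{8}$$

Each plan $(z^j,\sigma^j)$ ends at $\partial$ with conditional probability at most $e_j/\Delta\le12\lambda\kappa$. So $\sigma^i\ne\sigma^0$ with conditional probability at most $12J\lambda\kappa=1/(2\lambda)$, and

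$$E_s\log(\sigma^i-s)\ge E_s\log(\sigma^0-s)-1/2.\tag{9}$$

Let $\tau=\sigma^i$, let $y=z^i_\tau$, and let $\sigma'$ be the stopping time of $\pi^{n+1}$. We have

$$E_\tau\log(\sigma'-s)+2\lambda\,d^n_\tau(y)/\theta\ge\tfrac12\log(\tau-s)+1+n/4.\tag{10}$$

If $(\tau,y)$ is open, this follows from (7) and $\log(a+b)\ge1+\frac12\log a+\frac12\log b$. Otherwise it follows from $d^n_\tau(y)\ge\theta$ and $n<4\lambda$.

Now use (8), (9), (10) and $d^{n+1}\ge d^n$. They give

$$E_s\log(\sigma'-s)+\frac{4\lambda\,d^{n+1}_s(x)}\theta\ge\frac12\Big[E_s\log(\sigma^0-s)+\frac{4\lambda\,d^n_s(x)}\theta\Big]+\frac n4+\frac12\ge\frac{n+1}2.$$

This is (7) for $n+1$. The construction uses Proposition 6.1 a total of $4\lambda J$ times in succession, which gives the stated depth. Q.E.D.

**Theorem 6.1.** *If $H(F)$ and $H(L)$ hold and $0<\varepsilon\le1$, then $M$ can be estimated within $\varepsilon$, with probability at least $2/3$, using at most*

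$$\exp\big([Cm\log(2mN/\varepsilon)]^{11m+1}\big)$$

*simulator calls.*

Proof. Start with $W=-N$ and $\Delta=2N$. At most $4\lambda/\kappa$ applications of Proposition 6.2 reduce $\Delta$ below $\varepsilon$. So width $r$ needs depth at most $C\lambda^{11}(D'+1)$, while width 0 needs none.

Put $\Lambda=m\log(2mN/\varepsilon)$. Passing from $\varepsilon$ to $\varepsilon'$ gives a parameter $\lambda'$ with $\lambda'\le\lambda+3\log N+29+8\log\lambda'$. Hence all $m$ parameters in the recursion are at most $C\Lambda$, and the total depth is $D\le(C\Lambda)^{11m}$. Each level multiplies the number of variables by a polynomial in $m,N,\lambda$. Thus their total number $Q$, their bound $B$, and $1/\delta$ are all at most $2^{C\Lambda}$.

To simulate the scheme, put $\zeta^0=\xi$. Obtain $\zeta^j$ from $\zeta^{j-1}$ by attaching, at each time $k<N$, $n$ fresh conditionally independent copies of $\zeta^{j-1}$ given its history up to $k$. One sample of $\zeta^D$ costs at most $(1+nN)^D$ calls. The attachments up to time $k$ reveal nothing further about the future of $\zeta^{j-1}$. They therefore change neither its conditional expectations nor $M$.

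Answer a variable $Y$ of round $j$, truncated to $[-B,B]$, by averaging it over the copies attached at time $k$ in $\zeta^j$. At time $N$ the answer is $Y$ itself. Compare this with an ideal run in which every average is projected onto $[E_kY-\delta,E_kY+\delta]$. The ideal run is a valid execution of the scheme.

The two runs agree unless some projection is active in one of the nested copies. Each copy has the same law as the process it copies. By Theorem 2.2, the probability of disagreement is at most

$$2QN(1+nN)^D\exp(-n\delta^2/2B^2).$$

Since $D\le2^{C\Lambda}$, this is below $1/3$ for $n=\lceil2^{C'\Lambda}\rceil$, with a sufficiently large absolute $C'$. The resulting number of calls is as stated. Q.E.D.

Theorems 4.1 and 6.1 together locate the onset of stretched exponential complexity.

**Theorem 6.2.** *Let $N\to\infty$. If $m\ge\log N$, then $\mathcal S(m,N)\ge\exp(N^c)$ for an absolute $c>0$. If $m=o(\log N/\log\log N)$, then $\mathcal S(m,N)\le\exp(N^{o(1)})$.*

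Proof. In the first case $2^{cm}\ge N^c$ in Theorem 4.1. In the second, $[Cm\log(6mN)]^{11m+1}=2^{O(m\log\log N)}=N^{o(1)}$ in Theorem 6.1. Q.E.D.

**Remark:** We do not close the gap of a factor $\log\log N$. Nor do we decide whether $\mathcal S(m,N)$ is polynomial in $N$ for each fixed $m$. If it is, Theorem 4.1 shows that the degree grows at least exponentially with $m$.
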